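\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\cX{\mathcal{X}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\title{An asymptotic Mrs.~Gerber's lemma for large alphabets and the best possible polarization step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two independent $q$-ary input channels with symmetric capacities $I_1,I_2\in[0,1]$ are combined through a one-to-one mapping of their uniform inputs. It is shown that for every sufficiently large $q$, prime or not, a single mapping guarantees $I(W^-)\le I_1I_2+(\varphi(I_1,I_2)+o(1))/\ln q$ for all pairs of channels, where $\varphi$ is explicit. The $q$-ary symmetric channels show that no mapping improves either term. For two copies of one channel, the largest achievable $\alpha$ in $I(W)-I(W^-)\ge\alpha I(W)(1-I(W))$ is $1-(2+o(1))/\log_2q$, whereas modulo-$q$ addition gives $O(1/\log q)$. The mapping is a Latin square obtained by a probabilistic argument.
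\end{abstract}

\section{Introduction and Main Result}
Polar codes \cite{Arikan} are built by repeating a step that turns two channels into a worse one and a better one. Let $W_1,W_2$ be channels with input alphabet $\cX=\{0,\dotsc,q-1\}$ and arbitrary output alphabets. Let $X_1,X_2$ be independent uniform inputs, and let $Y=(Y_1,Y_2)$ be the outputs of independent uses of the two channels. Entropies in this note are in nats, and $L=\ln q$. Symmetric capacities are normalized, so that
$$
I_i=I(W_i)=I(X_i;Y_i)/L\in[0,1].
$$
A one-to-one mapping $X_1,X_2\to U_1,U_2$ of $\cX^2$ onto itself defines the channels
$$
W^-\colon U_1\to Y_1Y_2,\qquad W^+\colon U_2\to Y_1Y_2U_1.
$$
Since $I(W^-)+I(W^+)=I_1+I_2$, both capacities are determined by the function $U_1=f(X_1,X_2)$, and we will refer to $f$ as the mapping.

For prime $q$ and $f(x,z)=x+z$, \c Sa\c so\u glu \cite{Sasoglu10} proved that $I_1,I_2\in(\delta,1-\delta)$ implies
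\begin{equation}\label{eq:sas}
I(W^-)\le\min\{I_1,I_2\}-\epsilon(\delta),
\end{equation}
where $\epsilon(\delta)>0$ depends only on $\delta$ and $q$. He asked whether a fixed mapping can polarize channels with composite alphabet sizes. Such mappings were later found \cite{Sasoglu12,MoriTanaka}, and the polarizing binary operations were characterized in \cite{Nasser}.

The size of the gain is less well understood. Taking $W_1=W_2=W$, define
$$
\alpha(f)=\inf_{W:\,0<I(W)<1}\frac{I(W)-I(W^-)}{I(W)(1-I(W))}.
$$
Guruswami and Velingker \cite{GV} showed that addition modulo a prime has $q^{-O(1)}\le\alpha\le O(1/\log q)$. Without side information, the gain that such sums guarantee over the average entropy, away from the extremes, is now known to be asymptotically half a bit \cite{GGK,Wang}. Abbe, Li and Madiman \cite{ALM} enlarged the gain by fitting a linear mapping to a given channel. For $q=2$, Mrs.~Gerber's lemma \cite{WZ} settles the matter: binary symmetric channels are the least polarized. No comparable description is known for addition modulo a larger prime; see \cite{GV}, and \cite{JA} for groups of order $2^n$.

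This note determines, to second order in $1/L$, how far \eqref{eq:sas} can be improved by a mapping that does not depend on the channels. Under the best mapping, symmetric channels turn out to be asymptotically extremal once again. Let $h$ be the binary entropy function, and put
$$
\varphi(x,y)=y\,h(x)+x\,h(y)-h(xy),\qquad \eta=L^{-1/3}\ln L .
$$
Recall that $f$ is a \emph{Latin square} if it is a permutation in each argument; one may then take $U_2=X_2$. All implied constants below are absolute.

\begin{theorem}\label{thm:main}
For every sufficiently large $q$ there is a Latin square $f$ on $\cX$ such that, for all channels $W_1,W_2$,
$$
I(W^-)\le I_1I_2+\frac{\varphi(I_1,I_2)+O(\eta)}{L}.
$$
If $W_1=W_2$, with capacity $I$, then $O(\eta)$ can be replaced by $O(\eta I(1-I))$.
\end{theorem}

\begin{theorem}\label{thm:converse}
Let $q$ be sufficiently large. For every mapping and all $I_1,I_2\in[0,1]$, there are $q$-ary symmetric channels with these capacities for which
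$$
I(W^-)\ge I_1I_2+\frac{\varphi(I_1,I_2)-O(L^{-1}\ln L)}{L}.
$$
\end{theorem}

The two bounds on the unnormalized information $I(U_1;Y)$ thus differ by $o(1)$. On the diagonal,
\begin{equation}\label{eq:Phi}
\Phi(x):=\varphi(x,x)=2x(1-x)\ln(1+x)+(1-x)^2\ln(1-x^2).
\end{equation}

\begin{corollary}\label{cor}
As $q\to\infty$,
$$
\max_f\alpha(f)=1-\frac{2+O(\eta)}{\log_2q}.
$$
For fixed $\delta\in(0,1/2)$, the largest $\epsilon(\delta)$ with which some mapping satisfies \eqref{eq:sas} for all $W_1=W_2$ of capacity in $(\delta,1-\delta)$ is
$$
\delta(1-\delta)-\frac{\Phi(1-\delta)+o(1)}{\ln q}.
$$
\end{corollary}

In particular, the square in Theorem~\ref{thm:main} gives a strict gain on two copies of any nontrivial channel. For distinct channels and even $q$, no mapping has this property.

\begin{theorem}\label{thm:even}
Let $q\ge4$ be even. For every mapping there are channels with $I_1,I_2\in(0,1)$ and $I(W^-)\ge\min\{I_1,I_2\}$.
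\end{theorem}

Theorem~\ref{thm:main} uses only one property of the Latin square. Write $(x,z)\sim(x',z')$ if the two cells are distinct and $f(x,z)=f(x',z')$. We call a Latin square \emph{mixing} if all $A,B\colon\cX^2\to[0,\infty)$ satisfy
\begin{equation}\label{eq:mix}
\sum_{(x,z)\sim(x',z')}A(x,x')B(z,z')\le\frac{\|A\|_1\|B\|_1}{q}+L^2\sqrt q\,\|A\|_2\|B\|_2,
\end{equation}
where the norms are those of vectors with $q^2$ entries.

\begin{lemma}\label{lem:entropy}
Let $q$ be sufficiently large and let $f$ be mixing. Put $v=I(1-I)$ if $W_1=W_2$ has capacity $I$, and $v=1$ otherwise. Then
$$
\Delta:=L\big(I(W^-)-I_1I_2\big)\le\varphi(I_1,I_2)+O(\eta v).
$$
\end{lemma}

\begin{lemma}\label{lem:exist}
Mixing Latin squares exist for all sufficiently large $q$.
\end{lemma}

Theorem~\ref{thm:main} is immediate from these lemmas, which are proved in Sections~\ref{sec:entropy} and~\ref{sec:exist}.

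\section{Proofs of Theorem~\ref{thm:converse}, Corollary~\ref{cor} and Theorem~\ref{thm:even}}
We first record two properties of $\varphi$. Since $|h(x)-h(x')|\le h(|x-x'|)$,
\begin{equation}\label{eq:cont}
|\varphi(x,y)-\varphi(x',y')|=O(h(2t))\quad\text{if }|x-x'|,|y-y'|\le t\le\tfrac14 .
\end{equation}
Next, let $\psi_k(x)=x-x^k$. Expanding the logarithm gives
\begin{equation}\label{eq:log}
-(1-x)\ln(1-x)=\sum_{k\ge2}\frac{\psi_k(x)}{k(k-1)} .
\end{equation}
As $y\psi_k(x)+x\psi_k(y)-\psi_k(xy)=\psi_k(x)\psi_k(y)$, it follows that
\begin{equation}\label{eq:series}
\begin{split}
\varphi(x,y)&=(1-xy)\ln(1-xy)-y(1-x)\ln(1-x)-x(1-y)\ln(1-y)\\
&=\sum_{k\ge2}\frac{\psi_k(x)\psi_k(y)}{k(k-1)} .
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $W_i$ pass on its input with probability $p_i$, and output an independent uniform symbol otherwise. By continuity, $p_i$ can be chosen to give capacity $I_i$. Direct computation gives
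$$
I_i=p_i-h(p_i)/L+O(1/q).
$$
When both inputs are passed on, $U_1$ is a function of $Y$. Conditioning on the indicator of this event yields $H(U_1\mid Y)\le h(p_1p_2)+(1-p_1p_2)L$. Hence
$$
L\big(I(W^-)-I_1I_2\big)\ge Lp_1p_2-h(p_1p_2)-LI_1I_2=\varphi(p_1,p_2)+O(1/L).
$$
Now apply \eqref{eq:cont} with $t=O(1/L)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:Phi}, $\Phi(I)\le(2\ln2)I(1-I)$, so Theorem~\ref{thm:main} gives the lower bound on $\max_f\alpha(f)$. At $I=1-L^{-1/2}$, the ratio $\Phi(I)/(I(1-I))$ is $2\ln2-O(L^{-1/2}\ln L)$, and Theorem~\ref{thm:converse} gives the upper bound.

For the second claim, the two theorems reduce the problem to minimizing $I(1-I)-\Phi(I)/L$ over $[\delta,1-\delta]$. For large $q$ this function is concave there, so its minimum is at an endpoint. Finally, $\Phi(1-\delta)\ge\Phi(\delta)$ by \eqref{eq:series}, because $\psi_k(x)=x(1-x)(1+x+\dots+x^{k-2})$.
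\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:even}]
In both cases below, $W_2$ merges two inputs $z\ne z'$ and is otherwise noiseless.

Suppose $f$ is not a Latin square. By symmetry we may assume that $f(x,z)=f(x,z')$ for some $x$ and some $z\ne z'$. If $W_1$ is noiseless, then $H(U_1\mid Y)<H(X_2\mid Y_2)$, that is, $I(W^-)>I_2$. This persists when $W_1$ erases its input with a small positive probability.

Suppose $f$ is a Latin square, and let $\pi_z=f(\cdot,z)$. Choose $z\ne z'$ so that $\pi_z$ and $\pi_{z'}$ have the same sign. Then $\pi_{z'}^{-1}\pi_z$ is even, and so is not a $q$-cycle. Hence $\pi_z(A)=\pi_{z'}(A)$ for some nonempty proper subset $A$ of $\cX$, and the same holds for its complement. Let $W_1$ reveal only whether its input is in $A$. Given $Y$, the variables $U_1$ and $X_1$ are uniform on sets of equal size. Thus $I(W^-)=I_1$.
\end{proof}

\begin{remark}
The sign argument is the classical obstruction to perfect one-factorizations of $K_{q,q}$ for even $q>2$; see \cite{Wanless}.
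\end{remark}

\section{Proof of Lemma~\ref{lem:entropy}}\label{sec:entropy}
Let $P$, $R$ and $Q$ be the conditional distributions of $X_1$, $X_2$ and $U_1$ given $Y$. The random distributions $P$ and $R$ are independent, and $\E P(x)=\E R(x)=1/q$ for each $x$. Define
$$
a_1=-\ln P(X_1),\quad a_2=-\ln R(X_2),\quad j_i=L-a_i,\quad d=L-a_1-a_2,
$$
$$
G=\sum_{(x',z')\sim(X_1,X_2)}P(x')R(z'),\qquad T=\ln\big(qQ(U_1)\big)=\ln(e^d+qG).
$$
Then $\E j_i=LI_i$ and $\Delta=\E[T-j_1j_2/L]$. Also $\E e^{-j_i}\le1$. Markov's inequality, applied to $a_i$ and to $j_i+e^{-j_i}-1\ge0$, gives
\begin{equation}\label{eq:tails}
\Pr[a_i\ge t]\le\frac{L(1-I_i)}t\quad(t>0),\qquad
\Pr[j_i\ge t]\le\frac{LI_i}{t-1}\quad(t>1).
\end{equation}
We set $\tau=\lceil100\ln L\rceil$. We write $\E[Z;F]$ for $\E[Z\one_F]$, $t_+$ for $\max\{t,0\}$, and $x\lesssim y$ for $x\le y+O(L^{-10})$.

Three lemmas are needed. The first is a collision estimate of the kind used in the leftover hash lemma \cite{ILL}. The uniformity of the inputs takes the place of a random seed.

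\begin{lemma}\label{lem:moment}
Let $w_i\in[0,1]$ be a function of $(X_i,Y_i)$, and let $\bar w_i=\E[w_i\mid Y_i]$. Suppose that $a_i\ge k_i$ whenever $w_i>0$, and put $n=L-k_1-k_2$. Then
\begin{gather}
\E[w_1w_2\,qG]\le\E[w_1w_2]+L^2e^{n/2},\label{eq:ma}\\
\E\sum_u\Big|\E[w_1w_2;U_1=u\mid Y]-\frac{\bar w_1\bar w_2}q\Big|\le\big(e^n+L^2e^{n/2}\big)^{1/2}.\label{eq:mb}
\end{gather}
\end{lemma}
\begin{proof}
Let $P'(x)=w_1(x,Y_1)P(x)\le e^{-k_1}$, and define $R'$ likewise. Put $A(x,x')=\E[P'(x)P(x')]$ and $B(z,z')=\E[R'(z)R(z')]$. The entries of $A$ are at most $e^{-k_1}/q$ and sum to $\E w_1$. Thus $\|A\|_2^2\le e^{-k_1}/q$, and similarly for $B$. Now \eqref{eq:mix} is \eqref{eq:ma}.

For \eqref{eq:mb}, let $Q'(u)=\sum_{f(x,z)=u}P'(x)R'(z)$. The diagonal terms in the expansion of $\sum_uQ'(u)^2$ total at most $e^{-k_1-k_2}$. To the other terms apply \eqref{eq:mix}, now with $A(x,x')=\E[P'(x)P'(x')]$ and $B(z,z')=\E[R'(z)R'(z')]$. The same bounds on the $2$-norms hold, and $\|A\|_1\|B\|_1=\E[(\bar w_1\bar w_2)^2]$. Hence
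$$
q\,\E\sum_u\big(Q'(u)-\bar w_1\bar w_2/q\big)^2\le e^n+L^2e^{n/2},
$$
and the Cauchy--Schwarz inequality yields the claim.
\end{proof}

\begin{lemma}\label{lem:coarse}
For every event $F$ determined by $\lfloor a_1\rfloor$ and $\lfloor a_2\rfloor$,
$$
\E[T;F]\lesssim\E\big[d_++2\tau\one\{|d|\le2\tau\};F\big].
$$
\end{lemma}
\begin{proof}
Consider the event $F_0=\{\lfloor a_1\rfloor=k_1,\lfloor a_2\rfloor=k_2\}$, and let $n=L-k_1-k_2$. On $F_0$ we have $n-2<d\le n$. By \eqref{eq:ma}, $\E[qG;F_0]\le\Pr[F_0]+L^2e^{n/2}$. We use the following consequences of $\ln t\le t-1$ on $F_0$:
$$
T\le\begin{cases}
d+e^{2-n}qG,&n>\tau,\\
e^n+qG-1,&n<-\tau,\\
2\tau+e^{-2\tau}(e^\tau+qG),&|n|\le\tau.
\end{cases}
$$
In each case the asserted inequality holds on $F_0$ with error $O(L^2e^{-\max\{|n|,\tau\}/2})$. At most $L+|n|+1$ pairs $(k_1,k_2)$ share a value of $n$. The errors therefore total $O(L^4e^{-\tau/2})$.
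\end{proof}

The next lemma plays the part of the convexity statement in Mrs.~Gerber's lemma.

\begin{lemma}\label{lem:concave}
Let $(g_1,\gamma_1)$ and $(g_2,\gamma_2)$ be independent, with $0\le g_i\le\gamma_i\le1$, and let $\ell_i=1-\gamma_i$. Then
$$
\E\big[(1-\gamma_1\gamma_2)\ln(1-\gamma_1\gamma_2)-g_2\ell_1\ln\ell_1-g_1\ell_2\ln\ell_2\big]\le\varphi(\E g_1,\E g_2).
$$
\end{lemma}
\begin{proof}
Expand the expression in brackets by \eqref{eq:log} and \eqref{eq:series}. With $c_i=\psi_k(\gamma_i)$ and $\delta_i=\gamma_i-g_i$, the coefficient of $1/(k(k-1))$ is
$$
c_1c_2-\delta_2c_1-\delta_1c_2\le(c_1-\delta_1)_+(c_2-\delta_2)_+\le\psi_k(g_1)\psi_k(g_2).
$$
The last step uses $\psi_k\ge0$ and $\psi_k'\le1$. By independence and the concavity of $\psi_k$, the mean of the right side is at most $\psi_k(\E g_1)\psi_k(\E g_2)$. Summing over $k$ completes the proof.
\end{proof}

We now prove Lemma~\ref{lem:entropy}, first with an additional error $O(L^{-10})$, and then in the two extreme cases where this error matters.

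\subsection{The main estimate}
Let $\theta=\lceil L^{2/3}\rceil$. For integers $\omega\in[L-2\theta,L-\theta]$, consider the intervals $J=[\omega-2\tau,\omega)$. At least $\theta/(3\tau)$ of them are pairwise disjoint. If $a_i$ lies in any of them, then $a_i\ge L/2$ and $j_i>\theta$. By \eqref{eq:tails}, this has probability $O(vL/\theta)$. We can therefore fix $\omega$ so that
\begin{equation}\label{eq:beta}
\beta:=\Pr[a_1\in J]+\Pr[a_2\in J]=O(\tau Lv/\theta^2)=O(\eta v).
\end{equation}

Call the $i$th input \emph{light} if $a_i\ge\omega$, \emph{heavy} if $a_i<3\theta$, and \emph{intermediate} otherwise. Given $Y$, this classifies the symbols of $\cX$ by their conditional probabilities. Define
\begin{gather*}
\ell_i=\Pr[X_i\text{ light}\mid Y_i],\qquad\gamma_i=1-\ell_i,\qquad g_i=\E[j_i/L;X_i\text{ not light}\mid Y_i],\\
\rho=\Pr[\text{neither input light},\ a_1+a_2\ge\omega-\tau\mid Y],\qquad m=1-\gamma_1\gamma_2+\rho+e^{-\tau}.
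\end{gather*}
Note that $0\le g_i\le\gamma_i$. Let $S=\{u:Q(u)>e^{\tau-\omega}\}$, so that $|S|\le e^{\omega-\tau}$. If $U_1\notin S$, then $a_1+a_2\ge\omega-\tau$. Hence
$$
Q(S^c)+e^{-\tau}\le m.
$$

This has two consequences. First, for every $Y$ and every $z$,
\begin{equation}\label{eq:logsum}
\sum_{x\text{ light}}P(x)\ln\frac{Q(f(x,z))}{P(x)}\le\ell_1\ln\frac m{\ell_1}+Le^{-\tau}.
\end{equation}
Indeed, $x\mapsto f(x,z)$ is one-to-one, so the terms with $f(x,z)\in S$ total at most $|S|\omega e^{-\omega}\le Le^{-\tau}$. Replace the numerator by $P(x)$ in those terms. The numerators then sum to at most $Q(S^c)+|S|e^{-\omega}\le m$, and the log-sum inequality applies. Observe that at $(x,z)=(X_1,X_2)$ the logarithm on the left of \eqref{eq:logsum} equals $T-j_1$.

Second, suppose that $w_1$ vanishes unless $X_1$ is light, and that $w_2$ vanishes when $X_2$ is heavy. Then
\begin{equation}\label{eq:flat}
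\E[w_1w_2T]\lesssim\E[\bar w_1\bar w_2\ln m].
\end{equation}
To see this, let $\lambda(u)=\ln(e^{-\tau}+qQ(u))$. We have $T\le\lambda(U_1)$ and $|\lambda|\le L+1$. Since \eqref{eq:mb} holds with $n=L-\omega-3\theta\le-\theta$, we may replace $\lambda(U_1)$ by the uniform average of $\lambda$, at a cost $O(L^{-10})$. Setting $Q$ to zero on $S$ changes this average by $O(L|S|/q)=O(Le^{-\tau})$. After that change, Jensen's inequality bounds it by $\ln m$.

We now split $\Delta=\E[T-j_1j_2/L]$ according to the types of the inputs.

\emph{Both inputs light.} Put $t_i=\E[j_i;X_i\text{ light}]$. By \eqref{eq:flat}, the contribution is
\begin{equation}\label{eq:LL}
\lesssim\E[\ell_1\ell_2\ln m]-t_1t_2/L .
\end{equation}

\emph{Exactly one input light.} Suppose it is $X_1$. Write $\gamma_2=\gamma'+\gamma''$ and $g_2=g'+g''$, where one prime refers to intermediate symbols and two primes to heavy ones. For intermediate $X_2$ use the identity
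$$
T-\frac{j_1j_2}L=\frac{j_2}L(T-j_1)+\frac{a_2}LT .
$$
Apply \eqref{eq:logsum} to the first term and \eqref{eq:flat} to the second. The contribution is
$$
\lesssim\E\Big[g'\ell_1\ln\frac m{\ell_1}+(\gamma'-g')\ell_1\ln m\Big]=\E[\ell_1\gamma'\ln m-g'\ell_1\ln\ell_1].
$$

Let $F$ be the event that $X_1$ is light and $X_2$ is heavy. By \eqref{eq:tails}, $\Pr[F]\le4(1-I_1)I_2\le4v$. With $\kappa=3\theta/L$, write
\begin{equation}\label{eq:split}
T-\frac{j_1j_2}L=(1-\kappa)(T-j_1)+\Big[\kappa(T-j_1)+\frac{j_1a_2}L\Big].
\end{equation}
We have $d_+-j_1=-\min\{j_1,a_2\}$. On $F$, both $j_1$ and $a_2$ are at most $3\theta$, so
$$
j_1a_2/L-\kappa\min\{j_1,a_2\}\le\kappa(-j_1)_+\le\kappa(\tau+e^{-j_1-\tau}).
$$
By Lemma~\ref{lem:coarse} and $\E e^{-j_1}\le1$, the bracket in \eqref{eq:split} contributes $\lesssim3\kappa\tau\Pr[F]$. By \eqref{eq:logsum}, the other term contributes
$$
\lesssim(1-\kappa)\E\Big[\gamma''\ell_1\ln\frac m{\ell_1}\Big]\le\E[\ell_1\gamma''\ln m-g''\ell_1\ln\ell_1]+\kappa\tau\Pr[F],
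$$
where we used $g''\ge(1-\kappa)\gamma''$ and $m\ge e^{-\tau}$. Since $\kappa\tau=O(\eta)$, the whole case contributes
\begin{equation}\label{eq:LN}
\lesssim\E[\ell_1\gamma_2\ln m-g_2\ell_1\ln\ell_1]+O(\eta v).
\end{equation}
The same bound holds with the indices exchanged.

\emph{Neither input light.} Here $j_1,j_2>\theta$. Let
$$
\sigma=j_1j_2/L-d_+=\min\{a_1a_2,j_1j_2\}/L\ge0 .
$$
We claim that
$$
2\tau\one\{|d|\le2\tau\}+\one\{a_1+a_2\ge\omega-\tau\}\le\sigma+\one\{a_1\in J\}+\one\{a_2\in J\}.
$$
If $|d|\le2\tau$, then $a_1=j_2-d$ and $a_2=j_1-d$ exceed $\theta/2$. Also $a_1+a_2$ and $j_1+j_2$ exceed $2L/3$. Thus $\sigma\ge\theta/6\ge2\tau+1$. It remains to consider $|d|>2\tau$, with $a_1+a_2\ge\omega-\tau$ and neither $a_i$ in $J$. Then both $a_i$ exceed $\tau$, and one exceeds $L/3$. Thus $\sigma\ge\min\{\tau/3,\theta^2/L\}\ge1$, which proves the claim. By Lemma~\ref{lem:coarse}, this case contributes
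\begin{equation}\label{eq:NN}
\lesssim\beta-\E\rho .
\end{equation}

Add \eqref{eq:LL}, both versions of \eqref{eq:LN}, and \eqref{eq:NN}. The coefficient of $\ln m$ is $c=1-\gamma_1\gamma_2$, and $c\ln m\le c\ln c+\rho+e^{-\tau}$. The terms in $\rho$ cancel. Lemma~\ref{lem:concave} and \eqref{eq:beta} now give
\begin{equation}\label{eq:almost}
\Delta\lesssim\varphi(\E g_1,\E g_2)-t_1t_2/L+O(\eta v),\qquad\E g_i=I_i-t_i/L.
\end{equation}

It remains to remove the $t_i$. Let $p_i=\E\ell_i\le2(1-I_i)$. Jensen's inequality and $\E e^{-j_i}\le1$ give the first of the bounds
$$
p_i\ln p_i\le t_i\le2\theta p_i .
$$
Thus $-t_1t_2/L\le2\theta/L$ in general, and $-t_1t_2/L\le0$ if $W_1=W_2$. In both cases it is at most $O(\eta v)$. Next, the inequality $-p\ln p\le\tau p+e^{-\tau}$ shows that $|t_i|\le2\theta p_i+e^{-\tau}$. Together with \eqref{eq:cont}, it also shows that
$$
\varphi(\E g_1,\E g_2)\lesssim\varphi(I_1,I_2)+O\big(\eta\max_i(1-I_i)\big).
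$$
The last error is $O(\eta v)$ unless $W_1=W_2$ and $I<1/2$. In that case \eqref{eq:tails} gives $t_1\ge p_1-1\ge-2LI/\theta$, so $\E g_1\le3I/2$. By \eqref{eq:Phi}, $\Phi'(x)=O(x)$ on $[0,3/4]$. Hence $|\Phi(\E g_1)-\Phi(I)|=O(I\theta/L)=O(\eta v)$.

We have shown that $\Delta\le\varphi(I_1,I_2)+O(\eta v+L^{-10})$. This proves Lemma~\ref{lem:entropy} unless $W_1=W_2$ and $\min\{I,1-I\}<L^{-6}$.

\subsection{Almost noiseless channels}
Let $W_1=W_2$ and $\bar I=1-I<L^{-6}$. By the chain rule,
$$
\Delta=H(X_1,X_2\mid U_1,Y)-L\bar I^2\le H(X_1,X_2\mid U_1,Y).
$$
Call a symbol the \emph{peak} of a distribution if its probability exceeds $1/2$. Let $\varepsilon$ be the probability that $X_1$ is not a peak of $P$. By \eqref{eq:tails}, $\varepsilon\le2L\bar I$. The event $D$ that neither input is a peak has probability $\varepsilon^2$, and
$$
\Delta\le h(\varepsilon^2)+\varepsilon^2L+\Pr[D^c]\,H(X_1,X_2\mid U_1,Y,D^c).
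$$

Fix $Y$. Two cells outside $D$ with the same value of $f$ must have the form $(x,z^*)$ and $(x^*,z)$, where $x^*,z^*$ are the peaks, $x\ne x^*$ and $z\ne z^*$. Each $x$, and each $z$, occurs in at most one such pair. The pair contributes $K(P(x)R(z^*),P(x^*)R(z))$ to the last term above, where
$$
K(s,t)=s\ln(1+t/s)+t\ln(1+s/t)\le\min\{(s+t)\ln2,\ 2\sqrt{st}\}.
$$
As $K$ is increasing in both arguments, this is at most $K(P(x),R(z))$.

The pairs with $P(x),R(z)\le1/q$ contribute on average at most $(2\ln2)\Pr[a_1\ge L]\le(2\ln2)\bar I$. For the pairs with $P(x)>1/q$, apply \eqref{eq:mix} to the functions that vanish on the diagonal and are otherwise given by
$$
A(x,x')=\E\big[\sqrt{P(x)};\,x'\text{ is the peak},\,P(x)>1/q\big],\qquad
B(z',z)=\E\big[\sqrt{R(z)};\,z'\text{ is the peak}\big].
$$
We have $\|A\|_1\le\sqrt q\,\varepsilon$ and $\|B\|_1\le\sqrt{q\varepsilon}$. A given symbol is the peak with probability at most $2/q$, so the Cauchy--Schwarz inequality gives $\|A\|_2^2,\|B\|_2^2\le2\varepsilon/q$. These pairs therefore contribute $O(\varepsilon^{3/2}+L^2\varepsilon/\sqrt q)$, as do those with $R(z)>1/q$. Altogether,
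$$
\Delta\le(2\ln2)\bar I+O\big(L\varepsilon^{3/2}+L^2\varepsilon/\sqrt q\big)=(2\ln2)\bar I+O(L^{-1/2}\bar I).
$$
This suffices, since $\Phi(I)=(2\ln2)\bar I+O(\bar I^{3/2})$ by \eqref{eq:Phi}.

\subsection{Almost useless channels}
Let $W_1=W_2$ and $I<L^{-6}$. In this subsection norms are taken with respect to the uniform probability on $\cX$. Define
$$
(g\star g')(u)=\frac1q\sum_{f(x,z)=u}g(x)g'(z).
$$
Since $f$ is a Latin square, $\|g\star g'\|_r\le\|g\|_r\|g'\|_r$ for $r=1,2$, and $qQ-1=(qP-1)\star(qR-1)$.

Let $\chi(t)=t\ln t-t+1$, so that $\E\|\chi(qP)\|_1=LI$. Write $qP-1=\xi_1+\zeta_1$, where $\xi_1$ is the part on which $qP\le2$. Split $qR-1=\xi_2+\zeta_2$ in the same way. We have $\chi(t)\ge(t-1)^2/4$ on $[0,2]$, and $\chi(t)\ge(t-1)/4$ for $t>2$. Hence $\E\|\xi_i\|_2^2$ and $\E\|\zeta_i\|_1$ are at most $4LI$. By independence, $qQ-1=\xi+\zeta$, where $\xi=\xi_1\star\xi_2$ and
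$$
\E\|\xi\|_2^2=O\big((LI)^2\big),\qquad\E\|\zeta\|_1=O\big((LI)^{3/2}\big).
$$
On $[0,q]$ we have $\chi(t)\le\min\{(t-1)^2,L|t-1|\}$. Considering which of $|\xi|$ and $|\zeta|$ is larger gives $\chi(qQ)\le4\xi^2+2L|\zeta|$. Therefore
$$
\Delta\le\E\|\chi(qQ)\|_1=O\big(L^{5/2}I^{3/2}\big)=O(L^{-1/2}I).
$$
As $\varphi\ge0$, this completes the proof of Lemma~\ref{lem:entropy}.

\section{Proof of Lemma~\ref{lem:exist}}\label{sec:exist}
In this section $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. A matrix whose absolute row and column sums are at most $t$ has norm at most $t$. We also use the matrix Bernstein inequality \cite[Theorem~6.1.1]{Tropp}: if $Z_b$ are independent, centered $N\times N$ random matrices with $\|Z_b\|\le r$, and both $\sum_b\E Z_b^TZ_b$ and $\sum_b\E Z_bZ_b^T$ have norm at most $\nu$, then
\begin{equation}\label{eq:bern}
\E\Big\|\sum_bZ_b\Big\|\le\sqrt{2\nu\ln(2N)}+\frac r3\ln(2N).
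\end{equation}

\begin{lemma}\label{lem:var}
Let $\pi$ be a random permutation of $n\ge4$ points that has no fixed points and whose law is invariant under conjugation. For all real numbers $c(z,u)$,
$$
\operatorname{Var}\sum_zc(z,\pi z)\le O(1/n)\sum_{z\ne u}c(z,u)^2 .
$$
\end{lemma}
\begin{proof}
Subtracting the mean of $c$ leaves the variance unchanged and does not increase the right side. We may thus assume $\sum_{z\ne u}c(z,u)=0$. The second moment is the quadratic form in $c$ whose matrix has entries $\Pr[\pi z=u,\pi z'=u']$. By invariance, an entry is at most $1/(n-1)$ if $\{z',u'\}=\{z,u\}$, and at most $1/((n-1)(n-3))$ otherwise. All entries with four distinct indices are equal. Subtracting their common value from every entry does not change the form. Each row of the resulting symmetric matrix has two entries of size $O(1/n)$, at most $4n$ of size $O(1/n^2)$, and zeros elsewhere. Its norm is therefore $O(1/n)$.
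\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We randomize the classical construction of Latin squares from block designs \cite{BSP}. Choose a prime $s\in[\sqrt q,2\sqrt q]$, and let $k=\lceil q/s\rceil\in[s/4,s]$. Take $k$ parallel lines in the affine plane of order $s$. Delete $ks-q<s$ points from two of them, at most $s/2$ from each, and identify the remaining points with $\cX$. The nonempty intersections of $\cX$ with lines of the plane will be called \emph{blocks}. For large $q$, every block has between $s/5$ and $s$ points. Two points lie in exactly one block, and each point lies in $s+1$ blocks.

On each block $b$ take a Latin square $f_b$ with $f_b(x,x)=x$; such squares exist for every order other than $2$. Relabel the points of $b$ by a uniformly random permutation, independently for different blocks. Set $f(x,x)=x$, and $f(x,z)=f_b(x,z)$ for distinct $x,z\in b$. Then $f$ is a Latin square.

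Let $\Omega$ be the set of ordered pairs of distinct points. Let $M$ be the matrix on $\Omega$ whose entry at $((x,x'),(z,z'))$ is $\one\{(x,z)\sim(x',z')\}$. All its row and column sums equal $q$. We will find an outcome for which
\begin{equation}\label{eq:goal}
|A^TMB|\le O(sL)\|A\|\|B\|\quad\text{whenever $A,B\in\mathbb R^\Omega$ have zero sum.}
\end{equation}
For nonnegative $A$ and $B$, splitting off their means on $\Omega$ then bounds the left side of \eqref{eq:mix} by
$$
\frac{\|A\|_1\|B\|_1}{q-1}+O(sL)\|A\|_2\|B\|_2 .
$$
Replacing $q-1$ by $q$ costs at most $2\|A\|_2\|B\|_2$. Thus \eqref{eq:goal} implies \eqref{eq:mix} for large $q$.

For $u\in b$, let $K_{b,u}$ be the $q\times q$ matrix whose $(x,z)$ entry indicates that $x,z\in b\setminus\{u\}$ and $f(x,z)=u$. It is a permutation matrix on $b\setminus\{u\}$. Put
$$
M_1=\sum_u\ \sum_{b\ne b':\,u\in b\cap b'}K_{b,u}\otimes K_{b',u}.
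$$
This matrix is supported on $\Omega\times\Omega$, and $0\le M_1\le M$ entrywise. Row $(x,x')$ of $M$ has one nonzero entry for each value $u$ of $f$. That entry is kept in $M_1$ unless $u$ lies in the block through $x$ and $x'$. The same is true of columns, so $\|M-M_1\|\le s$.

\emph{The mean of $M_1$.} Let $\Pi_b=\one_b\one_b^T/|b|$, and let $M_0$ be obtained from $M_1$ by replacing every $K_{b,u}$ with $\Pi_b$. The nonzero entries of $\E K_{b,u}$ equal $1/(|b|-2)$. Let $M_2$ be obtained from $M_1$ by replacing every $K_{b,u}$ with $(1-2/|b|)\E K_{b,u}$. The matrices $\E M_1$, $M_0$ and $M_2$ are symmetric, and $M_2$ is entrywise at most each of the other two. On $\Omega$, the row sums of $\E M_1$ are at most $q$, and those of $M_0$ are at most $q+2s$. Those of $M_2$ are at least $(q-s)(1-10/s)^2=q-O(s)$. Hence $\E M_1-M_0$ has norm $O(s)$ on $\mathbb R^\Omega$.

Distinct blocks meet at most once, and $\sum_b\one_b\one_b^T=\one\one^T+s\,\mathrm{Id}$. In the positive semidefinite order, therefore,
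$$
0\preceq M_0\preceq\sum_{b,b'}\Pi_b\otimes\Pi_{b'}\preceq\frac{25}{s^2}\big(\one\one^T+s\,\mathrm{Id}\big)^{\otimes2}.
$$
On vectors with zero sum, the eigenvalues of the last matrix are at most $25(q+s)/s=O(s)$. It follows that $|A^T(\E M_1)B|\le O(s)\|A\|\|B\|$ for $A,B$ as in \eqref{eq:goal}.

\emph{The fluctuation of $M_1$.} Let $V_u$ be any fixed $q\times q$ matrices of norm at most $1$, and put
$$
Z_b=\sum_{u\in b}(K_{b,u}-\E K_{b,u})\otimes V_u .
$$
These matrices are independent and centered, and $\|Z_b\|\le2s$. Let $y=(y_z)_{z\in\cX}$ with $y_z\in\mathbb R^q$. The $x$th component of $Z_by$ vanishes for $x\notin b$. For $x\in b$ it is the centered version of $\sum_{z\in b\setminus\{x\}}V_{f(x,z)}y_z$. Lemma~\ref{lem:var} applies to the permutation $f(x,\cdot)$ of $b\setminus\{x\}$. Using it in each coordinate and summing over $x$ gives
$$
\E\|Z_by\|^2\le O(1)\sum_{z,u\in b}\|V_uy_z\|^2\le O(s)\sum_{z\in b}\|y_z\|^2 .
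$$
Each point is in $s+1$ blocks, so $\|\sum_b\E Z_b^TZ_b\|=O(s^2)$. The same argument applies to the transposes. By \eqref{eq:bern}, every set $\mathcal B$ of blocks satisfies
\begin{equation}\label{eq:fluct}
\E\Big\|\sum_{b\in\mathcal B}Z_b\Big\|=O(sL).
\end{equation}

Now color the blocks red or blue by independent fair coins. Let $K_u'$ and $K_u''$ be the sums of $K_{b,u}$ over the red and the blue blocks through $u$. They have norm at most $1$, because the sets $b\setminus\{u\}$ are disjoint. The matrix $M_1$ is four times the average over colorings of $\sum_uK_u'\otimes K_u''$. For a fixed coloring the red and blue matrices are independent, and this sum differs from its mean by
$$
\sum_u(K_u'-\E K_u')\otimes K_u''+\sum_u\E K_u'\otimes(K_u''-\E K_u'').
$$
Apply \eqref{eq:fluct} to the first sum after conditioning on the blue blocks, and to the second after exchanging the tensor factors. We obtain $\E\|M_1-\E M_1\|=O(sL)$. Some outcome therefore satisfies \eqref{eq:goal}.
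\end{proof}

\section{Discussion}
The $2\times2$ mappings of \cite{Sasoglu10,Sasoglu12,MoriTanaka,ALM} have the form $f(x,z)=\pi_1(x)+\pi_2(z)$, where $\pi_1,\pi_2$ are permutations of an abelian group. No mapping of this form attains even the first-order term in Corollary~\ref{cor}. Indeed, take $g\ne0$, let $k$ be the smaller of $\lfloor L\rfloor$ and the order of $g$, and let $Z$ be uniform on $\{0,g,\dotsc,(k-1)g\}$. Let $W$ choose $i\in\{1,2\}$ uniformly and output $(i,\pi_i(X)+Z)$, so that $H(X\mid Y)=\ln k$. With probability $1/4$, the first copy chooses $1$ and the second chooses $2$. The conditional entropy of $U_1$ is then that of the sum of two independent copies of $Z$, which is $(1+o(1))\ln k$. Otherwise it is at most $2\ln k$. Hence $\alpha(f)\le3/4+o(1)$.

The extremality of symmetric channels is only asymptotic. Under any Latin square, symmetric channels with parameters $p_1,p_2\in(0,1)$ produce the equivalent of a symmetric channel with parameter $p_1p_2$, so they have a strict gain. By Theorem~\ref{thm:even}, they are not always exactly extremal among pairs of channels when $q\ge4$ is even. We do not know whether some Latin square of large order makes them exactly extremal when $W_1=W_2$.

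The proof of Theorem~\ref{thm:main} relies on uniform inputs and requires a very large $q$. We have not tried to optimize $\eta$. It would be of interest to find explicit Latin squares that satisfy \eqref{eq:mix}. Related spectral conditions appear in the study of tensor product expanders \cite{HH} and of quasirandom Latin squares \cite{EMM}.

\end{document}
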